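# Robust Multiscale Algorithm for Cooperative Localization in Random WSNs of Fixed Density: The Optimal Error Scaling Law

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines how the error of range-based cooperative localization grows with the distance $L$ between anchors when the node density, the noise level and the outlier rate stay fixed. The sensors form a homogeneous Poisson process in $\mathbb R^n$ whose density is a sufficiently large constant. The ranges are conditionally independent. Each is within $\sigma$ of the truth with probability at least $1-P>1/2$, where $\sigma$ is a sufficiently small constant. Their law is otherwise unknown and may depend arbitrarily on the link length, so even the inliers may be biased. We construct a distributed algorithm that glues local maps at increasing scales and applies one Huber-clipped correction per scale. Except with a small probability that does not depend on $L$, it locates a sensor with error $O(\sigma\sqrt{\log L})$ in the plane and $O(\sigma)$ in three or more dimensions. Both orders are optimal in $\sigma$ and $L$, already for Gaussian noise of known variance. The proof shows that isotropy turns all systematic errors into one global dilation, which the anchors remove.**

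***Index Terms*—Cooperative localization, Huber loss, outliers, scaling law, multiscale analysis, wireless sensor network**

## I. Introduction

In a large wireless sensor network (WSN), most sensors are many hops from any anchor and must be located from ranges between neighbors. Let $p_i\in\mathbb R^n$ be the position of node $i$, and let $d_{i,j}$ be the range reported on a link $(i,j)\in\mathcal E$. Because non-line-of-sight propagation produces outliers, a common formulation is

$$\min_{p}\ \sum_{(i,j)\in\mathcal E} j_\varepsilon\big(d_{i,j}-\|p_i-p_j\|\big), \tag{1}$$

where $j_\varepsilon$ is the Huber function and the anchors are held fixed. Convex relaxations of (1) are studied in [2], [3]. Zhang, Shen, Wang and Varshney [1] give a distributed method that converges to a critical point of (1), and suggest adapting $\varepsilon$ to improve its accuracy. These works leave open how accurately a large network can be localized in the presence of outliers.

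Linear theory suggests an answer. When neighbors measure the vectors $p_i-p_j$, the optimal error variance grows logarithmically with distance in the plane and is bounded in space [4]. For ranges, the Fisher information analysis in [5] gives a logarithmic law in the anchor density. An information bound, however, need not be attainable. Outliers are asymmetric, and local estimates are nonlinear in the data. Both effects create a bias in every hop, which does not vanish when each sensor has a bounded number of neighbors on average. Left uncorrected, such a bias grows linearly with distance. A large network of fixed density also contains arbitrarily large holes and clusters of outliers.

The guarantees known to us concern other regimes. Javanmard and Montanari [6] treat random geometric graphs of at least logarithmic degree with bounded adversarial errors. Their error bounds grow polynomially with the diameter, and they list stochastic noise and gross errors as open directions. The robust method in [7] requires measurements between the anchors and all other nodes. Bounded degree is treated in [8], for measurements of relative group elements on a known grid.

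TABLE I: COMPARISON OF GUARANTEES

| Work | Data | Outliers | Type of result |
|---|---|---|---|
| [1] | ranges | yes | convergence to a critical point |
| [4] | relative vectors | no | optimal scaling in a linear model |
| [5] | ranges | no | scaling of an information bound |
| [6] | ranges, growing degree | no | error polynomial in the diameter |
| This paper | ranges, Poisson nodes of fixed density | any rate below $1/2$ | optimal scaling, attained |

Our contributions are as follows.

- We give a multiscale algorithm that does not use the law of the ranging errors.
- For a sufficiently large fixed density and a sufficiently small fixed $\sigma$, we prove that its error is $O(\sigma\Phi_n(L))$ except with a small fixed probability (Theorem 1). Here $\Phi_2(L)=\sqrt{\log L}$ and $\Phi_n(L)=1$ for $n\ge3$.
- We prove a lower bound of the same order (Theorem 2). Unknown biases and outliers therefore do not change the scaling law.

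Several ideas come from earlier work. Stitching local maps is classical [9]. Scales growing as $\ell\mapsto\ell^{1+\alpha}$, with isotropy used to cancel a drift, appear in the study of diffusions in random media [10]. The function $\Phi_n$ is also the growth rate of correctors in stochastic homogenization [11]. Lemma 1 is a representation of Reshetnyak's type [12], Lemma 2 follows Antal and Pisztora [13], and the lower bound adapts Mermin's slow deformations [14].

*Notation:* $B(x,r)$ is a Euclidean ball, $\mathrm{hop}(i,j)$ is the graph distance, and $\mathcal N(i,r)=\{j:\mathrm{hop}(i,j)\le r\}$. We write $\operatorname{sym}A=(A+A^T)/2$, $\|Z\|_q=(\mathbb E\|Z\|^q)^{1/q}$ and $\mathring Z=Z-\mathbb EZ$. A *similarity of ratio $s$* is $s$ times an isometry, with reflections allowed. A *rigid field* is a map $x\mapsto t+Wx$ with $W^T=-W$. Constants $c,C$, including those in $O(\cdot)$, depend only on $n$ and $P$.

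*Organization:* Section II presents the model and Section III the algorithm. Sections IV and V give the upper and lower bounds, and Section VI concludes. The remaining proofs are in the appendices.

## II. Problem Reformulation

Let $n\ge2$. We make three assumptions.

- **(A1)** The nodes form a Poisson process of intensity $\Delta$ on $\mathbb R^n$. Given the positions, pairs at distance $r$ are linked independently with probability $g(r)$, where $g=1$ on $[0,1]$ and $g=0$ on $(2,\infty)$.
- **(A2)** Given the positions and links, the ranges are independent. A link of length $r$ reports a value with law $\nu_r$, where $\nu_r([r-\sigma,r+\sigma])\ge1-P$ and $P<1/2$.
- **(A3)** Each node is independently an anchor with probability $1/(\Delta L^n)$. Anchors thus have spacing of order $L$.

The algorithm knows $n,\Delta,P,\sigma,L$, but not $g$ or $\nu$. We measure its accuracy on a non-anchor sensor inserted at an arbitrary point $x$. It reads only the network within $O(L)$ hops of that sensor, so the results also apply far from the boundary of a finite network.

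A *chart* is a map from a finite set of nodes to $\mathbb R^n$. Comparing a large inaccurate chart with small accurate ones reveals the strain $\operatorname{sym}\nabla v$ of its error field $v$. We therefore reformulate localization as repeated recovery of a field from its strain.

Let $w$ be the probability density proportional to $(1-\|y\|^2)_+^3$, and define $c_w$ by $\int w\,yy^Tdy=c_wI$. Put $\kappa=w*w$, $w_r=r^{-n}w(\cdot/r)$ and $\kappa_r=w_r*w_r$. For a vector field $v$ and a symmetric matrix field $e$, define

$$\Pi v(x)=\int wv-\Big(\int v\,\nabla w^T\Big)x,$$

$$\mathcal Re(x)=-\frac1{c_w}\int w(y)\,y\int_0^1(x-y)^Te\big(x+t(y-x)\big)(x-y)\,dt\,dy,$$

$$\mathcal Te(x)=(\mathrm{Id}-\Pi)\mathcal Re(x)+\Big(\int we\Big)x. \tag{2}$$

*Lemma 1 (Recovery from strain):* On $B(0,r_0)$ with $r_0\ge1$, the following hold.

1. For $v\in C^1$, the field $v-\mathcal T(\operatorname{sym}\nabla v)$ is rigid and bounded by $C(r_0)\sup\|v\|$. Moreover, $\mathcal T(I)(x)=x$.
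2. For bounded $e$, $-\int(\mathcal Te)\nabla w^T=\int we$.
3. $\mathcal T$ has an integral kernel bounded by $C(r_0)\|x-y\|^{1-n}$.

*Proof:* See Appendix A. ∎

The version with center $y$ and width $r$ is $\mathcal T_{y,r}e(x)=r\,\mathcal T[e(y+r\,\cdot)]((x-y)/r)$.

We also need discrete operations. Suppose that the nodes have coordinates $x_j$. Let $\mathrm{Av}_x[f_j]$ be the volume of $B(x,2r)$ times the mean of $f_j$ over the nodes with $x_j\in B(x,2r)$, or zero if there are none. For a vector field $u$ on the nodes and matrices $Y_j$, set

$$\begin{aligned}\mathsf U_i[u]&=u(i)-\mathrm{Av}_{x_i}[\kappa_r(x_j-x_i)u(j)],\\ \mathsf X_i[u]&=-\operatorname{sym}\mathrm{Av}_{x_i}[u(j)\nabla w_r(x_j-x_i)^T],\\ \mathsf S[Y](x)&=\mathrm{Av}_x[w_r(x_j-x)Y_j].\end{aligned} \tag{3}$$

These are the offset of $i$ from its surroundings, the local strain, and a smoothing. For any set of nodes, $\|\mathsf U_i[u]\|+r\|\mathsf X_i[u]\|\le C\max\|u\|$ and $\|\mathsf S[Y]\|\le C\max\|Y\|$.

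## III. A Distributed Multiscale Algorithm

Let $\alpha=10^{-4}$, let $H$ be a large constant depending on $n$, and put $\bar\sigma=e^{\Delta^2}\sigma$. Define $K$ and the scales by

$$\ell_K=\Delta^2L,\qquad \ell_{k+1}=\ell_k^{1+\alpha},\qquad \Delta\le\ell_0<\Delta^{1+\alpha}.$$

At level $k$, node $i$ holds a chart $\varphi_i^k$ on $\mathcal N(i,H\ell_k)$. In passing from $k$ to $k+1$, we often drop the index $k$ and write

$$\ell=\ell_k,\quad \ell'=\ell_{k+1},\quad R=\ell'/\ell,\quad \Lambda=\log\ell,\quad \tau=\bar\sigma\ell^{0.02},\quad \varepsilon=R^6\tau.$$

To *align $f$ to $f'$ on $S$* means to choose an isometry $T$ minimizing the lower median of $\|Tf(j)-f'(j)\|$ over $j\in S$. Ties are broken by a fixed measurable rule using independent uniform node labels. If a required object does not exist, the node uses the zero chart.

*Initialization.* Put $\delta=1/4-P/2$ and $S=\mathcal N(i,H^2\ell_0)$. A chart on $S$ *fits* a link if it reproduces the range within $\sigma$. It is *plausible* if it fits at least a fraction $1/2+\delta$ of

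- the links between any two disjoint, completely linked subsets of $S$ with at least $\sqrt\Delta$ nodes each, and
- the links in $S$ at any node that has at least $\sqrt\Delta$ of them.

If $|S|\le\Delta^{3n}$, node $i$ finds a plausible chart by exhaustive search and restricts it to obtain $\varphi_i^0$. Otherwise it uses the zero chart.

*Step 1 (Gluing around a defect).* A *chain* is a sequence $i_0,\dots,i_N$ with $\mathrm{hop}(i_{t-1},i_t)\le\ell$. Let $T_t$ align $\varphi_{i_t}$ to $\varphi_{i_{t-1}}$ on $\mathcal N(i_t,\ell)$. The chain places $i_N$ at $T_1\cdots T_N\varphi_{i_N}(i_N)$.

Node $a$ tries every root $o\in\mathcal N(a,\ell')$ and every suspect $b\in\mathcal N(a,H^7\ell')$. For each $j\in\mathcal N(a,H^4\ell')$, it seeks a chain from $o$ to $j$ of at most $H^5R$ steps that avoids $\mathcal N(b,\Lambda\ell)$, except possibly in its last $\Lambda^2$ steps. If all these chains exist, they define a candidate chart $f$, with misfits

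$$\mu_i=\min_{T\text{ isometry}}\ \max_{j\in\mathcal N(i,H\ell)}\|T\varphi_i(j)-f(j)\|,\qquad i\in\mathcal N(a,H^3\ell').$$

The candidate *passes* if $\mu_i\le R^3\tau$ whenever $\mathrm{hop}(i,b)>\Lambda^3\ell$. Let $f_a$ be a passing candidate with the smallest $\max_i\mu_i$.

*Step 2 (Pilot chart).* Nodes inside a defect may be impossible to locate, but different charts must still agree on them. Node $j$ chooses the point $y_j$ nearest to $f_j(j)$ among those within $4\Lambda^4\ell$ of at least half of the points $f_j(i)$, $i\in\mathcal N(j,\Lambda^4\ell)$. Node $a$ sets

$$\psi_a(j)=T_{a,j}\,y_j,\qquad j\in\mathcal N(a,H^2\ell'), \tag{4}$$

where $T_{a,j}$ aligns $f_j$ to $f_a$ on $\mathcal N(j,\Lambda^4\ell)$.

*Step 3 (Huber correction).* For each $i$ whose chart domain lies in that of $\psi_a$, let $T_i$ align $\varphi_i$ to $\psi_a$ on $\mathcal N(i,\ell)$. Put $D_i=\psi_a-T_i\varphi_i$. Using (3) with coordinates $\psi_a(j)$ and width $\ell$, compute $\hat X=\mathsf S[(\mathsf X_i[D_i])_i]$. For $j\in\mathcal N(a,H\ell')$, set

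$$\lambda_a(j)=-\mathsf U_j[D_j]-\mathcal T_{\psi_a(a),\ell'}\hat X(\psi_a(j)), \tag{5}$$

$$\varphi_a^{k+1}(j)=\psi_a(j)+\operatorname{proj}_{B(0,\varepsilon)}\lambda_a(j). \tag{6}$$

> **Algorithm 1** Distributed Multiscale Algorithm
>
> **Initialization:** every node computes $\varphi_i^0$.
>
> **For** $k=0,\dots,K-1$, every node $a$ computes $f_a$ by Step 1, $\psi_a$ by (4), and $\varphi_a^{k+1}$ by (6).
>
> **Output:** sensor $a$ fits, by least squares, an affine map from the coordinates of the anchors in $\varphi_a^K$ to their known positions. It applies this map to $\varphi_a^K(a)$.

*Remark 1 (Computation and communication):* Fix $n,P,\Delta$. Level $k$ uses information from $O(\ell_k)$ hops, so $O(L)$ rounds suffice if message size is unrestricted. The initial search has bounded size, and chains are found by breadth-first search. Alignments are semialgebraic problems in a bounded number of variables [15]. Riemann sums of polynomial size approximate (2) within the error allowed in Appendix E. In real arithmetic, the work is thus polynomial in the number of nodes read.

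*Remark 2 (Comparison with [1]):* The projection in (6) is the vector form of the Huber dual update in [1]. Here its threshold is adapted to the spatial scale. Algorithm 1 does not minimize (1), and we make no claim about the minimizers of (1).

## IV. Error Analysis

Throughout, $\Delta$ is sufficiently large and $0<\sigma\le e^{-2\Delta^2}$, so that $\bar\sigma\le1$. Put

$$q=100n/\alpha^2,\qquad \eta_k=\bar\sigma\ell_k^{0.03},\qquad M_k=\bar\sigma\ell_k^{\alpha/4}.$$

Let $\mathcal V$ be the set of nodes in infinite components. Let $\mathcal V(r)$ be the set of nodes whose component contains a node at least $r$ hops away, and put $\mathcal V_k=\mathcal V(\ell_k)$.

The analysis uses deterministic scale factors $s_k$ and *apparent positions* $z_j^k$, starting from $s_0=1$ and $z_j^0=p_j$. The algorithm knows neither. Define

$$u_i^k(j)=J_i^{-1}\varphi_i^k(j)-z_j^k,\qquad \mathrm{err}_k(i)=\max_j\|u_i^k(j)\|,$$

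where $J_i$ is a similarity of ratio $s_k$ minimizing $\mathrm{err}_k(i)$. Let $\chi_i$ be the indicator that $i\in\mathcal V_k$ and $\mathrm{err}_k(i)\le\eta_k$. Using (3) with the true coordinates $p_j$ and width $\ell_k/s_k$, set

$$U_k(i)=\chi_i\mathsf U_i[u_i^k],\qquad X_k=\mathsf S\big[(\chi_i\mathsf X_i[u_i^k])_{i\in\mathcal V_k}\big].$$

Let $T$ align $s_kz^k$ to $f_j$ on $\mathcal N(j,\Lambda^4\ell)$, and put $\tilde z_j=s_k^{-1}T^{-1}y_j$. We set $z_j^{k+1}=\tilde z_j$ if $\|\tilde z_j-z_j^k\|\le\Lambda^5\ell$ and some node of $\mathcal V_k$ in $B(p_j,H^6\ell')$ has $\mathrm{err}_k>\eta_k$. Otherwise $z_j^{k+1}=z_j^k$. In particular,

$$\|z_j^k-p_j\|\le\ell_k/\log\ell_k. \tag{7}$$

All choices in these definitions are made in the orthonormal frame obtained by Gram–Schmidt from the node's nearest neighbors. The definitions therefore commute with isometries of the network. Since the model is invariant under isometries, $X_k$ is stationary and

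$$\mathbb EX_k(x)=\gamma_kI,\qquad \mathbb E\sum_jh(p_j)U_k(j)=0 \tag{8}$$

for some scalar $\gamma_k$ and every bounded, compactly supported deterministic $h$. We set $s_{k+1}=s_k(1+\gamma_k)$. As $|\gamma_k|\le C\eta_k/\ell_k$, every $s_k$ lies in $[0.9,1.1]$.

By induction, each level-$k$ quantity is determined by the network within distance $C_0\ell_k$, for a constant $C_0$. Suppose that centered variables $Z_Q$ are indexed by the cubes of a grid of side $r$, each determined by the network within $Cr$ of its cube. Splitting them into boundedly many independent families, the Marcinkiewicz–Zygmund inequality gives, for each fixed $q'\ge2$,

$$\Big\|\sum_QZ_Q\Big\|_{q'}\le C\Big(\sum_Q\|Z_Q\|_{q'}^2\Big)^{1/2}. \tag{9}$$

We now state the results needed for Theorem 1.

*Lemma 2 (Network geometry):* The nodes outside $\mathcal V$ have intensity at most $Ce^{-c\Delta}$. There is $C_1=C_1(n)$ such that, for $\ell\ge\Delta$, the following hold in $B(x,\ell^2)$ with probability at least $1-\ell^{-q}$.

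1. $\mathcal V(\ell^{1/3})$ coincides with $\mathcal V$.
2. $\mathrm{hop}(i,j)\le C_1(\|p_i-p_j\|+\ell^{1/2})$ for $i,j\in\mathcal V$.
3. Each grid cube of side $\ell^{1/2}$ contains $(1\pm\ell^{-0.1})\theta\ell^{n/2}$ nodes of $\mathcal V$, where $\theta=\theta(\ell)\in[\Delta/2,\Delta]$ is deterministic.

*Proof:* See Appendix B. ∎

We take $H$ large compared with $C_1$.

*Lemma 3 (Initial charts):* With probability at least $1-\ell_0^{-q}$, every node in $B(x,3\ell_0)$ has $\mathrm{err}_0\le\bar\sigma$.

*Proof:* See Appendix C. ∎

Fix $k$ and $x$. Let $m$ be the largest level-$k$ error of a node of $\mathcal V_k$ in $B(x,H^7\ell')$, and put $\bar m=\min(m,\eta)$. We use three nested events.

- $\mathcal G_1$: the conclusions of Lemma 2 hold, and all nodes of $\mathcal V_k$ in $B(x,H^7\ell')$ with error above $\tau$ lie within $(2C_0+4)\ell$ of one another.
- $\mathcal G_2$: $\mathcal G_1$ holds and, for every $k'\le k$ with $\ell_{k'}\ge\ell^{0.9}$, no node of $\mathcal V_{k'}$ in $B(x,2H^7\ell')$ has $\mathrm{err}_{k'}>\eta_{k'}$.
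- $\mathcal G_3$: $\mathcal G_2$ holds and $m\le\tau$.

In the next two lemmas, $a$ is any node of $\mathcal V$ in $B(x,3\ell')$.

*Lemma 4 (Pilot accuracy):* On $\mathcal G_1$, there is a similarity $J$ of ratio $s_k$ such that
$$\max_j\|\psi_a(j)-Jz_j^{k+1}\|\le C(R^5\tau+\Lambda^{10}\bar m).$$

*Proof:* See Appendix D. ∎

Let $m_k(x)$ be the largest level-$k$ error of a node of $\mathcal V_k$ in $B(x,\ell_k)$, or zero if there is none. Our induction hypothesis is

$$\|\min(m_k(x),\eta_k)\|_q\le M_k. \tag{10}$$

It implies $\|X_k(x)\|_q+|\gamma_k|\le CM_k/\ell_k$. Write $\mathcal T_y=\mathcal T_{y,\ell'/s_k}$ and

$$F_a(j)=U_k(j)+\mathcal T_{p_a}\mathring X_k(p_j).$$

*Lemma 5 (Cancellation of the pilot error):* Suppose that (10) holds at level $k$.

1. On $\mathcal G_1$, $\mathrm{err}_{k+1}(a)\le C(\varepsilon+\Lambda^{10}\bar m)$.
2. On $\mathcal G_2$, $\mathrm{err}_{k+1}(a)\le C(\max_j\|F_a(j)\|+\Lambda^{10}\bar m+\bar\sigma\ell^{-0.01})$.
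3. On $\mathcal G_3$, we have $\max_j\|F_a(j)\|\le CR\tau$, and some similarity $J'$ of ratio $s_{k+1}$ satisfies
$$J'^{-1}\varphi_a^{k+1}(j)=z_j^{k+1}+F_a(j)+O(\bar\sigma\ell^{-0.01}). \tag{11}$$

On $\mathcal G_2$, rounding $p_a$ and $p_j$ down to $\mathbb Z^n$ changes $\mathcal T_{p_a}\mathring X_k(p_j)$ by $O(\bar\sigma\ell^{-0.01})$.

*Proof:* See Appendix E. ∎

*Lemma 6 (Stability across scales):* For all $k\le K$, (10) holds. For $k<K$, $\Pr(\mathcal G_3^c)\le\ell_k^{-q/100}$.

*Proof:* See Appendix F. ∎

*Lemma 7 (Sharp bounds):* For $k<K$ and $\|y-y'\|\le4H\ell_{k+1}$,
$$\|\mathcal T_y\mathring X_k(y')\|_2+\frac1\Delta\,\mathbb E\sum_{p_i\in[0,1)^n}\|U_k(i)\|\le C\bar\sigma\,\Phi_n(\ell_{k+1}).$$

*Proof:* See Appendix G. ∎

***Theorem 1 (Achievable accuracy):*** *Let $n\ge2$ and $P<1/2$. There is $\Delta_0=\Delta_0(n,P)$ with the following property. For each $\Delta\ge\Delta_0$ there are $\sigma_0,C_*>0$, depending only on $n,P,\Delta$, such that under (A1)–(A3) with $0<\sigma\le\sigma_0$, the output $\hat x$ of Algorithm 1 satisfies*
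$$\Pr\big(\|\hat x-x\|\le C_*\,\sigma\,\Phi_n(L)\big)\ge1-1/\Delta$$
*for every $L\ge2$ and every sensor position $x$.*

*Proof:* By translation invariance and the Mecke formula [16], the failure probability is $\Delta^{-1}$ times the expected number of nodes $a$ in $[0,1)^n$ that fail when treated as non-anchors. By Cauchy–Schwarz, an event of probability $\pi$ contributes at most $2\sqrt\pi$. We may thus assume $\mathcal G_3$ at level $K-1$, centered at the origin.

Call a node *displaced* if $z_j^K\ne p_j$. A unit cube contains a displaced node only if $\mathcal G_3$, centered in that cube, fails at some level. By Lemma 6, the expected fraction of displaced nodes is at most $C\Delta^{-q/200}$. The expected number of displaced anchors in $B(0,3H\ell_K)$ is therefore at most $C\Delta^{2n-q/200}$.

Place balls of radius $c\ell_K$ at the vertices of a regular simplex inscribed in $B(0,\ell_K)$. By Lemma 2 and (A3), each contains an anchor of $\mathcal V$, except with probability $Ce^{-c\Delta}$. These anchors belong to the chart of $a$ if $a\in\mathcal V$.

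We discard the exceptional events above, and the nodes $a$ that are displaced or outside $\mathcal V$. Their total contribution is at most $1/(2\Delta)$.

Put $e_j=J'^{-1}\varphi_a^K(j)-p_j$. Let $Z$ be the sum of $\|e_j\|$ over $a$ and the anchors in its chart. Anchors are selected independently of the charts. Hence (11), Lemma 7 and Markov's inequality give $Z\le\Delta^{2n+5}\bar\sigma\Phi_n(\ell_K)$, apart from a further contribution of at most $1/(2\Delta)$.

In the coordinates $p_j+e_j$, the identity map has least squares cost at most $Z^2$. The fitted affine map therefore moves each anchor by at most $2Z$. Since $\|e_j\|\le\eta_K\ll\ell_K$, the selected $n+1$ anchors span a simplex of volume at least $c\ell_K^n$. The fitted map thus moves $a$ by at most $CZ$, and the output error is at most $CZ$. Finally, $\Phi_n(\ell_K)/\Phi_n(L)$ is bounded in terms of $\Delta$. ∎

The failure probability cannot tend to zero at fixed $\Delta$, because a sensor is isolated with probability at least $e^{-C\Delta}$.

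## V. Lower Bound

***Theorem 2 (Optimality):*** *Let $n\ge2$, $0<P<1/2$, $\Delta\ge1$ and $0<\sigma\le1$. There are a function $g$ and Gaussian laws $\nu_r$ satisfying (A1)–(A2), and $c_*=c_*(n,P,\Delta)>0$, with the following property. For every $L\ge2$ and every estimator, even one that knows $g$, $\nu$ and all network data, some position $x$ satisfies*
$$\Pr\big(\|\hat x-x\|\ge c_*\,\sigma\,\Phi_n(L)\big)\ge1/3.$$

*Proof:* Take $g(r)=\cos^2(\pi(r-1)/2)$ on $[1,2]$. Let $\nu_r$ be Gaussian with mean $r$ and standard deviation $c\sigma$, with $c$ small enough for (A2). The observation of a pair is either "no link" or a range. As an element of $L^2$, the square root of its density is $(C/\sigma)$-Lipschitz in $r$ and constant for $r\ge2$. Squared Hellinger speeds add over independent observations. If finitely many nodes move with velocities $v_i$, the conditional law of the data therefore moves with Hellinger speed at most

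$$\frac C\sigma\Big(\sum_{\|p_i-p_j\|\le2}\|v_i-v_j\|^2\Big)^{1/2}. \tag{12}$$

First move only the inserted sensor, at unit speed. The expectation of (12) is at most $C\sqrt\Delta/\sigma$. Two positions at distance $t=c\sigma/\sqrt\Delta$ thus give data laws at total variation distance at most $1/3$. At one of them, the error is at least $t/2$ with probability at least $1/3$. This covers $n\ge3$, and $n=2$ with bounded $L$.

For $n=2$ and large $L$, take a smooth function $\beta$ equal to $1$ on $(-\infty,1/2]$ and $0$ on $[3/4,\infty)$. Set
$$v=(\partial_2G,-\partial_1G),\qquad G(y)=y_2\,\beta(\log\|y\|/\log L).$$
This field is divergence-free, equals $(1,0)$ on $B(0,\sqrt L)$, and vanishes outside $B(0,L^{3/4})$. Also $\|\nabla v\|\le C/(\|y\|\log L)$, so $\int\|\nabla v\|^2\le C/\log L$.

Start the sensor at the origin and move all nodes along $v$ for time $t=c\sigma\sqrt{\log L}/\Delta$. The flow preserves the Poisson law and moves the sensor by $t$. The sensor's own pairs contribute nothing to (12), so the expectation of (12) is at most $C\Delta/(\sigma\sqrt{\log L})$ at all times. No anchor moves, except with probability $\pi L^{-1/2}$. The total variation distance is again at most $1/3$, and the same conclusion follows. ∎

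## VI. Conclusions

For homogeneous Poisson networks with sufficiently large fixed density and sufficiently small inlier error $\sigma$, the optimal localization error has order $\sigma\sqrt{\log L}$ in the plane and $\sigma$ in higher dimensions. This order is attainable with unknown, length-dependent biases and any rate of independent outliers below one half.

The constants in the proof are very large, and we report no experiments. The result establishes the scaling law, but Algorithm 1 is not yet a practical method. Nonuniform deployments, sensors near a boundary, and the optimal dependence on $\Delta$ are not covered.

## Appendix A: Proof of Lemma 1

For $e=\operatorname{sym}\nabla v$, the inner integral in $\mathcal Re$ equals $(x-y)^T(v(x)-v(y))$. Since $\int wy=0$ and $\int wyy^T=c_wI$, the field $\mathcal Re-v$ is affine. The operator $\Pi$ is a projection onto affine fields, and $-\int v\nabla w^T=\int w\nabla v$. Hence
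$$v(x)-\mathcal Te(x)=\int wv+\Big(\int w(\nabla v-\operatorname{sym}\nabla v)\Big)x.$$
This field is rigid, and integration by parts bounds it by $C(r_0)\sup\|v\|$. It vanishes for $v(x)=x$. This proves part 1.

Part 2 follows from $\Pi\mathcal Te(x)=(\int we)x$.

Polar coordinates about $x$ show that $\mathcal R$ has a kernel bounded by $C(r_0)\|x-y\|^{1-n}$. Integrating this bound in $x$ shows that $\Pi\mathcal R$ has a bounded kernel. This proves part 3. ∎

## Appendix B: Proof of Lemma 2

Divide space into blocks of side $3$, and each block into cells of a fixed side at most $1/(2\sqrt n)$. Nodes in equal or touching cells are linked, and links join only equal or touching blocks. A block is *full* if all its cells are occupied. Blocks fail to be full independently, with probability at most $Ce^{-c\Delta}$.

Connectivity of blocks refers to touching. A *cluster* is a component of non-full blocks. Its *hull* is the complement of the unbounded component of its complement. A block in no hull is *exposed*. We use the fact that the blocks outside the hull of a finite cluster that touch the cluster form a connected set [17].

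At most $C^N$ connected sets of $N$ blocks contain a given block. Hence all clusters are finite, and a block is exposed except with probability $Ce^{-c\Delta}$. The same count gives the following, with probability at least $1-\ell^{-q}/2$. Every connected set of $N\ge\ell^{1/(4n)}$ blocks within distance $CN$ of $B(x,\ell^2)$ has fewer than $N/2$ non-full blocks.

On this event, every hull meeting the ball has at most $C\ell^{1/4}$ blocks. A shortest path visits at most two nodes per cell. A node of $\mathcal V(\ell^{1/3})$ therefore leaves the maximal hull containing it, if there is one, within $C\ell^{1/4}$ hops. It then enters an exposed block.

Join two exposed blocks by a shortest block path $\Gamma$. Together with the clusters it meets, $\Gamma$ has at most $\max(2|\Gamma|,\ell^{1/(4n)})$ blocks. Rerouting along the outer boundaries of these clusters gives a path of full blocks, at most $3^n$ times as long as this bound. This proves part 2. Rerouting a ray shows that nodes in exposed blocks belong to $\mathcal V$, which proves part 1 and the intensity bound.

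Let $\theta$ be the intensity of $\mathcal V(\ell^{1/3})$. Membership in this set is determined within distance $C\ell^{1/3}$. By (9), its count in a cube of side $\ell^{1/2}$ has relative fluctuation $O(\ell^{-n/12})$ in every fixed moment. Since $n/12>0.1$, a sufficiently high moment and a union bound prove part 3. ∎

## Appendix C: Proof of Lemma 3

Consider the ball $B(x,3H^2\ell_0)$. Except with probability $e^{-c\sqrt\Delta}$, each grid cube of side $\Delta^{-1/(2n)}$ meeting it contains between $\sqrt\Delta/2$ and $2\sqrt\Delta$ nodes. Then $|S|\le\Delta^{3n}$, and $S$ contains all nodes in $B(p_i,3H\ell_0)$. A slab of small constant width $t$ contains at most $Ct\Delta$ nodes of any ball of radius $3$. Thus any $c\Delta$ nodes in such a ball contain a simplex of volume at least some $c'>0$. Trilateration from that simplex amplifies small errors by at most a constant.

The true positions are plausible except with probability $e^{-c\sqrt\Delta}$. By averaging, the first condition need only be checked for sets of size $N=\lceil\sqrt\Delta\rceil$. Hoeffding's inequality bounds its failure probability by $|S|^{2N}e^{-2\delta^2N^2}$, and that of the second condition by $|S|e^{-2\delta^2N}$. A union bound covers all centers $i$.

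Fix any plausible chart. Call a link *agreeing* if both this chart and the truth fit it. Its two lengths then differ by at most $2\sigma$. In each family of links in the definition of plausibility, at least a fraction $2\delta$ agree. In particular:

(∗) If $|A|\ge N$, fewer than $N$ nodes outside $A$ are completely linked to $A$ and have fewer than $2\delta|A|$ agreeing links to it.

Start with the nodes of one cell of Appendix B, and repeat the following $n+1$ times. Split the current set in halves. Use (∗) and the slab bound to select a node of the first half that agrees with a fraction $2\delta$ of the second half and is at distance at least $c$ from the affine hull of the earlier selections. Keep its agreeing neighbors in the second half.

We obtain a simplex of volume at least $c$ with agreeing edges, and $c\Delta$ nodes agreeing with all its vertices. Up to one isometry, the chart locates these nodes within $C\sigma$.

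If $c\Delta$ nodes of a cell are located within $t$, then (∗) and trilateration locate all but $N$ nodes of that cell and each touching cell within $C(t+\sigma)$. After $C\ell_0$ steps, this covers $B(p_i,2H\ell_0+3)$. Each remaining node of $B(p_i,2H\ell_0)$ has $c\Delta$ agreeing links, of which at most $CN$ lead to unlocated nodes. It is therefore located as well. The final error is at most $e^{C\ell_0}\sigma\le\bar\sigma$. ∎

## Appendix D: Proof of Lemma 4

Write $z=z^k$. All similarities here have ratio $s_k$.

*Alignment.* For $\ell\le r\le C\ell'$, the set $\mathcal N(i,r)$ lies in $B(p_i,2r)$ and has at least $c\theta r^n$ nodes. By Lemma 2 and (7), the apparent positions of any quarter of them contain a simplex of volume at least $cr^n$. Thus, if two affine maps differ by at most $t$ at a quarter of these positions, then at every $y$ they differ by at most

$$Ct\,(1+\|y-p_i\|/r). \tag{13}$$

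Suppose that $f$ and $f'$ are within $t$ of $Jz$ and $J'z$ on a common three quarters of $\mathcal N(i,r)$. An aligning isometry $T$ has median error at most $2t$. Hence $TJ$ and $J'$ differ by at most $4t$ on a quarter of the nodes, and (13) applies.

Summing (13) along a chain shows that it places $i_N$ within

$$C\sum_{t=0}^N(1+N-t)\,\mathrm{err}_k(i_t) \tag{14}$$

of $J_{i_0}z_{i_N}$.

*A candidate passes.* Let $m_a$ be the largest error of a node of $\mathcal V$ in $B(p_a,H^6\ell')$. Choose such a node $b$ with error above $\tau$, or take $b=a$ if there is none. All nodes in this ball with error above $\tau$ then lie in $\mathcal N(b,\Lambda\ell)$. Choose $o$ at distance at least $10\Lambda\ell$ from $b$.

Join $p_o$ to $p_j$ by a curve of length at most $10H^4\ell'$ that avoids $B(p_b,3\Lambda\ell)$, except for a final piece of length at most $3\Lambda\ell$. Mark points at spacing $\ell/(3C_1)$ and replace them by nearby nodes of $\mathcal V$. By Lemma 2, this gives an admissible chain.

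For any admissible chain, (14) is at most $CR^2\tau+C\Lambda^4m_a$. The second term is absent if $\|p_j-p_b\|\ge3\Lambda^2\ell$. This candidate therefore passes, and the selected chart $f_a$ satisfies
$$\max_i\mu_i\le R^3\tau+C\Lambda^4m_a.$$

*Accuracy of the selected chart.* Let $b'$ be its suspect. On each $\mathcal N(i,H\ell)$, the chart $f_a$ is within $\mu_i+2\,\mathrm{err}_k(i)$ of a similarity applied to $z$. This is at most $2R^3\tau$ when $p_i$ is farther than $2\Lambda^3\ell$ from both $p_b$ and $p_{b'}$.

Enclose these two exceptional regions in one ball, or two well separated balls, of radius $C\Lambda^3\ell$. Nodes of $\mathcal V\cap B(p_a,3H^2\ell')$ outside these balls are joined by chains of $CR$ steps that stay in $B(p_a,4H^2\ell')$ and avoid the exceptional regions. Summing (13) gives one similarity $\hat J_a$ such that

$$\|f_a(j)-\hat J_az_j\|\le CR^5\tau \tag{15}$$

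at all these nodes. Nodes inside the balls are reached in $C\Lambda^3$ further steps, so for them

$$\|f_a(j)-\hat J_az_j\|\le C(R^5\tau+\Lambda^{10}m_a). \tag{16}$$

The same conclusions hold for every chart $f_j$ used in (4).

*The pilot.* The exceptional balls of $f_a$ and $f_j$ contain a fraction $O(\Lambda^{-n})$ of $\mathcal N(j,\Lambda^4\ell)$. By (13) and (15), the maps $T_{a,j}\hat J_j$ and $\hat J_a$ differ by at most $CR^5\tau$ on $B(p_j,C\Lambda^4\ell)$. For the same reason, $y_j$ exists,
$$\|\tilde z_j-z_j\|\le C\Lambda^4\ell,\qquad \|y_j-\hat J_j\tilde z_j\|\le CR^5\tau.$$

If some node of $\mathcal V$ in $B(p_j,H^6\ell')$ has error above $\eta$, then $z_j^{k+1}=\tilde z_j$, and the lemma follows with $J=\hat J_a$. Otherwise $z_j^{k+1}=z_j$, and all errors in that ball are at most $\bar m$. Then (16), applied to $f_j$, gives $y_j=f_j(j)$ and the required bound. ∎

## Appendix E: Proof of Lemma 5

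Part 1 follows from Lemma 4. The correction has norm at most $\varepsilon$, and changing the ratio from $s_k$ to $s_{k+1}$ costs $C|\gamma_k|\ell'\le CRM\le\varepsilon$.

Assume $\mathcal G_2$, and put $\omega=\ell^{-0.05}$ and $A=R^6\eta$. Then $A/\ell\le\omega$ and $RA\omega\le\bar\sigma\ell^{-0.01}$. For all nodes involved, $z^{k+1}=z^k=:z$. Only levels of scale below $\ell^{0.9}$ have displaced them, so $\|z_j-p_j\|\le\omega\ell$.

Pull Step 3 back by the similarity of Lemma 4. This divides the kernel widths and $\varepsilon$ by $s_k$. It gives $\psi_a(j)=z_j+h(j)$, with

$$\max\|h\|\le C(R^5\tau+\Lambda^{10}\bar m)\le A. \tag{17}$$

Below, $w$ and $\kappa$ have width $\ell/s_k$.

By Lemma 2, each of the following changes a kernel average of data bounded by $t$ by $O(\omega t)$, with an extra factor $1/\ell$ for a gradient kernel:

- replacing pilot coordinates by true coordinates;
- replacing $\mathrm{Av}$ by $\theta^{-1}\sum_{j\in\mathcal V}$;
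- replacing this sum by an integral, if the data vary by $O(\omega t)$ over distances $\omega\ell$.

By (13), the isometry relating chart $i$ to the pilot moves the points of that chart by $O(A)$. It is therefore the identity plus a rigid field $\rho_i$ of size $O(A)$, up to $O(A^2/\ell)$. Thus
$$D_i(j)=h(j)-u_i^k(j)-\rho_i(p_j)+O(A\omega).$$

The integral versions of $\mathsf U$ and $\mathsf X$ annihilate rigid fields. Define
$$h_1(y)=\theta^{-1}\sum_jw(p_j-y)h(j),\qquad h_2(y)=(w*h_1)(y)=\theta^{-1}\sum_j\kappa(p_j-y)h(j).$$
Since $\chi_i=1$ for all nodes involved, we obtain

$$\begin{aligned}\mathsf U_i[D_i]&=h(i)-h_2(p_i)-U_k(i)+O(A\omega),\\ \mathsf X_i[D_i]&=\operatorname{sym}\nabla h_1(p_i)-\mathsf X_i[u_i^k]+O(A\omega/\ell),\\ \hat X&=\operatorname{sym}\nabla h_2-X_k+O(A\omega/\ell).\end{aligned}$$

The fields $\nabla h_2$ and $X_k$ are $O(A/\ell)$, and they vary by $O(A\omega/\ell)$ over distances $C\omega\ell$. By (2), changing the center, width or evaluation point of $\mathcal T$ by $C\omega\ell$ changes its value on these fields by $O(RA\omega)$. This proves the assertion about rounding.

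Substitute into (5) and use part 1 of Lemma 1. Both $h$ and $h_2$ cancel:
$$\psi_a(j)+\lambda_a(j)=z_j+F_a(j)+\gamma_k(p_j-p_a)+\rho(p_j)+O(RA\omega).$$
Here $\rho(y)=t+W(y-p_a)$ is a rigid field bounded by $C\max\|h\|$ on the chart. Define the similarity
$$S(y)=p_a+t+(1+\gamma_k)e^W(y-p_a).$$
Since $|\gamma_k|+\|W\|\le CA/\ell$,

$$\psi_a(j)+\lambda_a(j)=S\big(z_j+F_a(j)\big)+O(RA\omega). \tag{18}$$

Moreover, (17) gives
$$\|Sz_j-\psi_a(j)\|\le C(\max\|h\|+RM)\le\varepsilon/4+C\Lambda^{10}\bar m.$$
Thus $Sz_j$ is within $C\Lambda^{10}\bar m$ of the ball about $\psi_a(j)$ onto which (6) projects. Projection is nonexpansive, so (18) proves part 2.

On $\mathcal G_3$ we have $\bar m\le\tau$ and $\|F_a(j)\|\le CR\tau$. Hence $\|\lambda_a(j)\|\le\varepsilon/2$, no clipping occurs, and (18) proves part 3. ∎

## Appendix F: Proof of Lemma 6

Lemma 3 gives (10) for $k=0$. Assume it at all levels up to $k$. Covering $B(x,H^7\ell')$ by $CR^n$ balls of radius $\ell$ gives
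$$\|\bar m\|_q\le(CR^n)^{1/q}M.$$

Apart from the exceptional event of Lemma 2, failure of $\mathcal G_1$ requires errors above $\tau$ in two independent balls. Therefore
$$\Pr(\mathcal G_1^c)\le\ell^{-q}+CR^{2n}(M/\tau)^{2q}\le\ell^{-0.039q}.$$
Markov's inequality at the boundedly many levels with $\ell^{0.9}\le\ell_{k'}\le\ell$ gives
$$\Pr(\mathcal G_2^c)\le\ell^{-0.039q}+\ell^{3n}\ell^{-0.9(0.03-\alpha/4)q}\le\ell^{-0.026q}.$$
Also $\Pr(m>\tau)\le CR^n(M/\tau)^q$. Together these prove the bound on $\Pr(\mathcal G_3^c)$.

Split the integral $\mathcal T_y\mathring X_k(y')$ over cubes $Q$ of side $\ell$. By part 3 of Lemma 1, its kernel $\mathcal K$ satisfies $\sum_Q(\int_Q\|\mathcal K\|)^2\le C\ell^2\Lambda$. Then (9) gives $\|\mathcal T_y\mathring X_k(y')\|_q\le C\Lambda M$. Taking the maximum over the at most $\ell^{3n}$ relevant pairs of lattice points costs a factor $\ell^{3n/q}$. In addition, $\|U_k(j)\|\le C\bar m$.

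Use part 2 of Lemma 5 on $\mathcal G_2$, part 1 on $\mathcal G_1\setminus\mathcal G_2$, and truncation on $\mathcal G_1^c$. This yields
$$\|\min(m_{k+1}(x),\eta_{k+1})\|_q\le C\Lambda^{10}\ell^{3n/q}M+C\varepsilon\ell^{-0.026}+\eta_{k+1}\ell^{-0.039}.$$
The last two terms are at most $\bar\sigma$. Since $3n/q<\alpha^2/8$, the total is at most $\ell^{\alpha^2/4}M=M_{k+1}$. ∎

## Appendix G: Proof of Lemma 7

Let $w'$ and $\kappa'$ have width $\ell'/s_{k+1}$, and put $t_k=\bar\sigma\ell_{k+1}^{-\alpha/2}$. Let $h$ be deterministic, supported in a ball of radius $C\ell'$, and bounded by $C\ell'^{-n}$. By (8)–(10), with Hölder's inequality for the node counts,

$$\Big\|\theta^{-1}\sum_jh(p_j)U_k(j)\Big\|_2\le CR^{-n/2}M\le Ct_k. \tag{19}$$

Work on $\mathcal G_3$, centered at the origin. By (11), $\mathrm{err}_{k+1}(a)\le CR\tau\le\eta_{k+1}$. By (13), $u_a^{k+1}$ equals $F_a$ plus a rigid field of size $O(R\tau)$, up to $O(t_k)$. Apply (3) at level $k+1$, with the approximations of Appendix E and part 2 of Lemma 1. For $a\in\mathcal V$ in the unit cube,

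$$U_{k+1}(a)=U_k(a)+\mathcal T_0\mathring X_k(0)-\int\kappa'\,\mathcal T_0\mathring X_k-\theta^{-1}\sum_j\kappa'(p_j)U_k(j)+O(t_k). \tag{20}$$

For $a\in\mathcal V$ in $B(0,3\ell')$,

$$\mathsf X_a[u_a^{k+1}]=(w'*\mathring X_k)(p_a)-\operatorname{sym}\Big(\theta^{-1}\sum_jU_k(j)\nabla w'(p_j-p_a)^T\Big)+O(t_k/\ell'). \tag{21}$$

Smoothing (21) over $a$ replaces $w'$ by $\kappa'$. Define, on the whole probability space,
$$Y_{k+1}=X_{k+1}-\kappa'*\mathring X_k.$$
This field is stationary, has range of dependence $C\ell'$, and is bounded by $C\eta_{k+1}/\ell$. By (19), (21) and Lemma 6,

$$\|Y_{k+1}(0)\|_2\le Ct_k/\ell'. \tag{22}$$

For a stationary field $Z$, put
$$\mathsf N(Z)=\sup\Big\{\Big\|\int h\mathring Z\Big\|_2:\int h^2\le1\Big\}.$$
If $Z$ has range of dependence $Cr$, then $\mathsf N(Z)\le Cr^{n/2}\|Z(0)\|_2$. Since $\kappa'$ is a probability density, Young's inequality gives $\mathsf N(\kappa'*Z)\le\mathsf N(Z)$. The factor here is exactly one, which prevents a loss at each scale. Lemma 3 and (22) now give
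$$\mathsf N(X_0)\le C\bar\sigma\ell_0^{n/2-1},\qquad \mathsf N(X_{k+1})\le\mathsf N(X_k)+C\bar\sigma\ell_{k+1}^{n/2-1-\alpha/2}.$$

Put $\xi_k=1$ if $n=2$, and $\xi_k=(\ell_0/\ell_k)^{\alpha/2}$ if $n\ge3$. Summing the recursion, and then using the definition of $Y_k$ with (22), we get

$$\mathsf N(X_k)\le C\bar\sigma\xi_k\ell_k^{n/2-1},\qquad \|\mathring X_k(0)\|_2\le C\bar\sigma\xi_k/\ell_k. \tag{23}$$

Split the kernel of $\mathcal T_y$ at distance $\ell$ from its singularity. Use the second bound in (23) for the near part and the first for the far part:
$$\|\mathcal T_y\mathring X_k(y')\|_2\le C\bar\sigma\xi_k\Big[1+\ell^{n/2-1}\Big(\int_\ell^{C\ell'}r^{1-n}dr\Big)^{1/2}\Big]\le C\bar\sigma\xi_k\Phi_n(\ell_{k+1}).$$

Finally, let $v_k=\Delta^{-1}\mathbb E\sum_{p_i\in[0,1)^n}\|U_k(i)\|$. Lemma 3 gives $v_0\le C\bar\sigma$. Use (19), (20) and Cauchy–Schwarz on $\mathcal G_3$, and $\|U_{k+1}\|\le C\eta_{k+1}$ on its complement. Then
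$$v_{k+1}\le v_k+C\bar\sigma\xi_k\Phi_n(\ell_{k+1}).$$
For $n=2$, the increments grow geometrically, with ratio $\sqrt{1+\alpha}$. For $n\ge3$, they have sum $O(\bar\sigma)$. In both cases $v_k\le C\bar\sigma\Phi_n(\ell_k)$. ∎
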